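# Unlearned modes flatten power-law representations under stochastic gradient descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The covariance spectra of neural representations often follow power laws whose exponents change during training. Nakamuta and Teramae (2026) solved this process for gradient flow in a wide two-layer linear network with input exponent $\alpha$ and teacher exponent $\beta$. In their solution, learning can only steepen the spectrum. Here we determine, for $\alpha>1$, exactly when that solution extends to one-pass stochastic gradient descent (SGD) with vanishing steps and noiseless labels. For $\beta>1$ it extends uniformly in time and dimension. For $\beta\le1$ it fails in high dimension at every sufficiently small constant step, because modes that are still unlearned act as noise on those already learned. We solve the resulting dynamics. The spectrum flattens, developing the exponents $(\alpha+\beta)/2$ and $0$, even in the lazy regime. For $\beta<1$ we also prove a sharp lower bound. Following the gradient-flow spectrum until mode $K$ is learned requires $\omega(K^{\alpha+1-\beta})$ samples under every deterministic schedule of vanishing steps and arbitrary batch sizes, and any such number suffices.

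## 1 Introduction

The eigenvalues of a hidden-layer covariance describe how a network spreads variance over directions. They decay approximately as a power of the rank in visual cortex (Stringer et al., 2019) and in trained artificial networks (Agrawal et al., 2022).

Nakamuta and Teramae (2026) gave a solvable account of where the exponent comes from. In their model, the local exponent starts at $\alpha$, can rise to $3\alpha+\beta$, and settles at $\alpha+\beta$ or $\alpha+\beta/2$ on strongly learned modes. It never falls below $\alpha$. The contribution of the initialization is never lost, the modes keep their order, and the spectrum barely moves in the lazy regime.

These conclusions concern population gradient flow. In a fixed dimension they would be expected to carry over to SGD with small steps, since the teacher is realizable and the gradient noise vanishes with the loss. Power laws, however, involve many modes, and a power-law task always leaves a tail of them unlearned. We ask how much noise this tail produces and what it does to the representation.

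### 1.1 Our contributions

We keep their network, data and initialization, and replace gradient flow by one-pass SGD.

1. **The SGD spectrum has an exact limit, uniformly in the dimension.** Each gradient-flow eigenvalue is multiplied by an explicit function of one scalar, which we call the noise clock (Result 1).
2. **Learning can flatten the spectrum.** For $\beta\le1$, SGD reaches spectra with the three exponents $(\alpha+\beta)/2$, $0$ and $\alpha$, for every initialization scale and feature-learning strength (Result 2).
3. **The gradient-flow spectrum has a sharp sample cost.** We give a necessary and sufficient condition for its validity, and matching sample bounds over all deterministic schedules with vanishing steps (Result 3).
4. **The results transfer to some nonlinear networks.** With mirrored batches, they hold for the preactivations of wide ReLU, GELU, SiLU and softplus networks (Result 4).

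### 1.2 Related Works

**Formation of power-law spectra.** Polynomial random features inherit the input exponent up to logarithms (Paquette et al., 2026). Nakamuta and Teramae (2026), building on Saxe et al. (2014), showed how gradient flow changes it. The distinction between teachers of finite and infinite norm, here $\beta>1$ and $\beta\le1$, also governs when feature learning improves loss scaling (Bordelon et al., 2025).

**Gradient noise in linear networks.** Two works are closest to ours. Pesme et al. (2021) showed that, in a diffusion model of SGD on diagonal networks, the effective initialization shrinks exponentially in the step size times the integral of the loss. Our clock is the analogue of that integral. Their argument uses a mirror-descent structure specific to the diagonal parametrization.

Ziyin et al. (2024) characterized the equilibria of fully connected linear networks under label noise. For isotropic label noise, their balance condition implies the exponent $(\alpha+\beta)/2$, so that value is implicit in their work. We prove that it appears along the trajectory of discrete SGD without label noise, and determine its amplitude, its range and the flat region that follows it.

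Varre et al. (2024) and Zhang et al. (2026) showed that label noise can erase the initialization and end lazy training. Zhao et al. (2026) found a different failure of gradient flow, caused by the gates of a two-unit ReLU network.

**Slow dynamics near exact fits.** Persistent noise drives SGD along a manifold of minimizers (Blanc et al., 2020; Li et al., 2022). We borrow from Katzenberger (1991) and Li et al. the idea of following the endpoint of noiseless training. Their theorems concern a fixed dimension, where the normal directions relax much faster than the drift. Here the noise comes from the normal directions that have not relaxed, and the spectral gap vanishes with the dimension. Our main technical step is a stability estimate that needs no gap. Ben Arous et al. (2022) obtained noise-induced corrections in other high-dimensional limits, for finitely many summary statistics.

## 2 Setting

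The input and output dimensions both equal $D$. The student and teacher are
$$
f(x)=\frac1{\gamma_0N}\sum_{i=1}^Na_iw_i^\top x,\qquad y(x)=\frac1{\gamma_0}\Theta^\top x,\qquad x\sim\mathcal N(0,\Lambda),
$$
where $\Lambda$ and $\Theta$ are diagonal with entries
$$
\lambda_k=k^{-\alpha},\qquad\theta_k=\theta_0k^{-\beta/2},\qquad\alpha>1,\quad\beta,\theta_0>0.
$$
The weights start as independent centered Gaussians with variances $\sigma_w^2,\sigma_a^2>0$, and $S=\sigma_w^2+\sigma_a^2$. Our $\theta_k$ is the $\gamma_0\theta_k$ of Nakamuta and Teramae, and our time is theirs divided by $\gamma_0^2$. Their lazy regime thus corresponds to small $\theta_0$.

A *schedule* is a deterministic sequence of steps $\eta_n>0$ and batch sizes $b_n\ge1$ with $\sum_n\eta_n=\infty$. We write $\eta=\sup_n\eta_n$ and $t_n=\sum_{j<n}\eta_j$. Step $n$ draws $b_n$ fresh inputs, with empirical second-moment matrix $\hat\Lambda_n$, and descends the batch average of $\frac12\|f-y\|^2$ with learning rate $N\gamma_0^2\eta_n$.

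Let $W$ and $V$ have columns $w_i/\sqrt N$ and $a_i/\sqrt N$, and put
$$
Z=\begin{pmatrix}W\\V\end{pmatrix},\quad X(g)=\begin{pmatrix}0&g\\g^\top&0\end{pmatrix},\quad R(Z)=\Theta-WV^\top,\quad\ell(Z)=\|\Lambda^{1/2}R(Z)\|_F^2.
$$
The quantity $\ell$ is proportional to the population loss. With $R_n=R(Z_n)$, SGD is the recursion
$$
Z_{n+1}=\bigl(I+X(\eta_n\hat\Lambda_nR_n)\bigr)Z_n.\tag{1}
$$
It induces a closed recursion for $ZZ^\top$, whose initial value tends to $\operatorname{diag}(\sigma_w^2I,\sigma_a^2I)$ as $N\to\infty$. The infinitely wide network is therefore represented by (1) with the $2D\times2D$ initial matrix $Z_0=\operatorname{diag}(\sigma_wI,\sigma_aI)$, which we use throughout. Full-batch training, in which $\Lambda$ replaces $\hat\Lambda_n$, is denoted by $Z_n^\circ$ and $R_n^\circ$.

The representation spectrum consists of the eigenvalues $\rho_1(n)\ge\rho_2(n)\ge\cdots$ of
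$$
M_n=\Lambda^{1/2}W_nW_n^\top\Lambda^{1/2}.
$$
Nakamuta and Teramae (Appendices D and F) proved that under gradient flow this matrix is diagonal, with entries that decrease in $k$ and equal
$$
\rho_k^{\rm gf}(t)=\lambda_k\Bigl[\sigma_w^2+\tfrac12\bigl(\sqrt{S^2+4\xi_k^2}-S\bigr)\Bigr],\qquad\dot\xi_k=\lambda_k(\theta_k-\xi_k)\sqrt{S^2+4\xi_k^2},\quad\xi_k(0)=0.\tag{2}
$$

## 3 Results

### 3.1 Exact limit of the representation spectrum under SGD

Define the deterministic *noise clock*
$$
\tau_n=\sum_{j<n}s_j,\qquad s_j=\frac{\eta_j^2}{b_j}\,\ell(Z_j^\circ).
$$
For each mode, let $A_k(\tau)$ and $B_k(\tau)$ solve
$$
A_k'=-\lambda_kA_k+\frac{\lambda_k\theta_k^2}{A_k+B_k},\qquad B_k'=\frac{\lambda_k\theta_k^2}{A_k+B_k},\tag{3}
$$
starting from the endpoint of gradient flow,
$$
A_k(0)-\sigma_w^2=B_k(0)-\sigma_a^2=\tfrac12\bigl(\sqrt{S^2+4\theta_k^2}-S\bigr).
$$
These are the squared norms of mode $k$ in the two layers. Appendix B solves (3) by quadrature.

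**Result 1.** *Fix the model parameters and $T,\varepsilon>0$. There are $\eta_*>0$ and $C_*<\infty$ such that, for every $D$ and every schedule with $\eta\le\eta_*$, the following holds with probability at least $1-\varepsilon$. For all $n$ with $\tau_n\le T$,*
$$
(1-\varepsilon)\hat M_n\preceq M_n\preceq(1+\varepsilon)\hat M_n,\qquad\hat M_n=\operatorname{diag}\Bigl(\rho_k^{\rm gf}(t_n)\frac{A_k(\tau_n)}{A_k(0)}\Bigr),\tag{4}
$$
*and*
$$
\sum_{j\le n}\eta_j\|\Lambda^{1/2}(R_j-R_j^\circ)\|_F^2\le C_*.\tag{5}
$$

The proof is in Appendices C and D. No bound is imposed on the training time $t_n$. By the min–max principle, (4) determines every eigenvalue to relative error $\varepsilon$.

The effect of the noise is visible in the identity
$$
A_k(\tau)=\frac{\theta_k^2+\sigma_w^2\sigma_a^2e^{-\lambda_k\tau}}{B_k(\tau)}.\tag{6}
$$
The initialization term is erased on modes with $\lambda_k\tau\gg1$, while $B_k$ grows. Intuitively, the error is spread over many unlearned output coordinates, each of which receives little noise. All of them feed noise into the same leading input coordinates.

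### 3.2 Representation spectra flatten and exhibit three exponent domains

Once $\tau_n\ge1$, the time $t_n$ is at least of order $1/\eta$. Then $\rho_k^{\rm gf}(t_n)=(1+o(1))\lambda_kA_k(0)$ uniformly in $k$ as $\eta\to0$ (Appendix A). The SGD spectrum is therefore described by the decreasing rearrangement $\bar\rho_j(\tau)$ of the numbers $\lambda_kA_k(\tau)$.

**Result 2.** *As $\tau\to\infty$, with $D\ge2\max(j,\tau^{1/\alpha})$,*
$$
\bar\rho_j(\tau)\sim\begin{cases}
\theta_0(2\tau)^{-1/2}\,j^{-(\alpha+\beta)/2},&j\ll\tau^{1/(\alpha+\beta)},\\[2pt]
\sigma_w^2/(e\tau),&\tau^{1/(\alpha+\beta)}\ll j\ll\tau^{1/\alpha},\\[2pt]
\sigma_w^2\,j^{-\alpha},&j\gg\tau^{1/\alpha}.
\end{cases}\tag{7}
$$
*Suppose $\beta\le1$, and fix $\tau\ge1$, $\varepsilon>0$ and a batch size. For every sufficiently small constant step, and all $D$ sufficiently large given that step, there is an $n$ such that $\max_j|\rho_j(n)/\bar\rho_j(\tau)-1|\le\varepsilon$ with probability at least $1-\varepsilon$.*

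Here $\sim$ and $\ll$ mean that the ratio tends to $1$ and to $0$, respectively. The proof is in Appendix E.

- **Region I: Noise-balanced modes.** The exponent $(\alpha+\beta)/2$ is below $\alpha$ when $\beta\le1$. The leading term does not depend on the initialization.
- **Region II: Whitened modes.** The exponent is $0$. The plateau is formed by input modes near $k=\tau^{1/\alpha}$, where $\lambda_ke^{-\lambda_k\tau}$ peaks. These overtake modes of larger input variance, so the order of the modes is not preserved.
- **Region III: Inherited modes.** The exponent remains $\alpha$.

Result 2 holds for every $\theta_0>0$. It therefore includes the lazy regime, in which gradient flow leaves the spectrum almost unchanged forever.

### 3.3 The gradient-flow spectrum has a sharp sample cost

A *run* consists of a dimension, a schedule and a deterministic horizon $n_*\le\infty$. We call a sequence of runs with $\eta\to0$ *faithful* if
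$$
\sup_{n\le n_*}\max_k\bigl|\rho_k(n)/\rho_k^{\rm gf}(t_n)-1\bigr|\to0\quad\text{in probability}.
$$

**Result 3.**

1. *A sequence of runs with $\eta\to0$ is faithful if and only if $\tau_{n_*}\to0$. If $\tau_{n_*}$ stays bounded away from zero, then with probability tending to one the largest eigenvalue is wrong by a constant factor at some step.*
2. *For $\beta>1$, every such sequence is faithful. For $\beta\le1$, constant step $\eta$, constant batch size $b$ and $n_*=\infty$, faithfulness is equivalent to $(\eta/b)\sum_{k\le D}k^{-\beta}\to0$.*
3. *Let $\beta<1$ and $D\ge K\to\infty$. Stop at the first step with $t_n\ge K^\alpha$, the learning time of mode $K$, and let $\mathcal N=\sum_{n<n_*}b_n$ be the number of samples used. Every faithful sequence satisfies*
$$
\mathcal N/K^{\alpha+1-\beta}\to\infty.\tag{8}
$$
*Conversely, any budget satisfying (8) admits a faithful sequence with batch size one and constant steps.*

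The proof is in Appendix F. Thus neither decaying the step nor growing the batch improves the order of the sample cost.

The failure is invisible in the integrated loss. Take batch size one, a constant step, and $\mathcal N\sim aK^{\alpha+1-\beta}$ for any fixed $a>0$. Then $\tau_{n_*}\asymp1/a$, while $\sum_{j<n_*}\eta_j\ell(Z_j^\circ)\asymp K^{1-\beta}$ diverges. By (5), the integrated losses of SGD and full-batch training have ratio tending to one. For small $a$, their representations nevertheless have different exponents.

### 3.4 The same dynamics appear in nonlinear networks

Consider the student $f(x)=(\gamma_0N)^{-1}\sum_ia_i\phi(w_i^\top x)$. A batch is *mirrored* if it contains $-x$ along with each sampled $x$.

**Result 4.** *Let $\phi$ be ReLU (with $\phi'(0)=1/2$), GELU, SiLU or softplus. At infinite width with mirrored batches, the preactivation covariance evolves exactly as in the linear network with $\gamma_0$ replaced by $2\gamma_0$ and the same teacher map. Results 1–3 therefore apply, with $b_n$ counting pairs.*

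Appendix G proves this with the symmetry argument that Hajjar and Chizat (2023) used for gradient flow.

## 4 Conclusion

The gradient-flow solution of Nakamuta and Teramae describes small-step SGD precisely when the noise clock stays near zero. This is automatic for $\beta>1$, and it has a polynomial sample cost for $\beta<1$. When the clock is large, the unlearned tail erases the initialization of the leading modes and produces exponents below the input exponent.

Our analysis assumes aligned structure, infinite width, and deterministic schedules with vanishing steps. It also assumes $\alpha>1$, so it does not cover the value $\alpha=1$ used in their full-batch experiments. We take $\eta\to0$ before $\tau\to\infty$ and give no rate for $\eta_*$. The behavior at a fixed step when the clock grows without bound remains open.

### AI use statement

This paper, including its proofs, was produced by an AI system.

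### Reproducibility statement

All results are proved in the appendices. None relies on numerical computation.

# Appendix

Constants $C,c>0$ depend only on $\alpha,\beta,\theta_0,\sigma_w,\sigma_a$ and, in Appendices B–D, on $T$. The maximal step $\eta$ is assumed small.

For a real or complex matrix $H$, let $|H|$ be its entrywise absolute value, and put
$$
\|H\|_+=\bigl\|\,|H|\,\bigr\|_{\rm op}.
$$
Maxima of matrices, and the relation $\le$ between them, are entrywise. The norm $\|\cdot\|_+$ is monotone in $|H|$, submultiplicative and invariant under transposition. It satisfies
$$
\|H\|_{\rm op}\le\|H\|_+\le\|H\|_F,\qquad\bigl\|\,|H|\,|H'|\,\bigr\|_F\le\|H\|_+\|H'\|_F,\qquad\|X(g)\|_+=\|g\|_+.
$$

A $2D\times2D$ matrix is *aligned* if its four $D\times D$ blocks are diagonal. It then splits into one $2\times2$ block per mode, whose rows we call $\mathsf w_k$ and $\mathsf v_k$. Its norm $\|\cdot\|_+$ is the maximum over these blocks.

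## A Warm-up: Full-batch training

Full-batch training preserves alignment. Write $R_n^\circ=\operatorname{diag}(r_{k,n})$. For one mode, put
$$
\xi=\mathsf w\cdot\mathsf v,\qquad p=|\mathsf w|^2+|\mathsf v|^2,\qquad g=\eta_n\lambda_kr_{k,n}.
$$
One step multiplies $\mathsf w\pm\mathsf v$ by $1\pm g$. It therefore multiplies $p^2-4\xi^2$ by $(1-g^2)^2$, replaces $p$ by $(1+g^2)p+4g\xi$, and gives
$$
r_{k,n+1}=\bigl(1-\eta_n\lambda_k(p+g\xi)\bigr)r_{k,n}.
$$
By induction, $0\le\xi\le\theta_k$, $0\le g\le1$ and $S\le p\le S+2\theta_k$. Consequently
$$
\theta_ke^{-C\lambda_kt_n}\le r_{k,n}\le\theta_ke^{-S\lambda_kt_n},\qquad c\,r_{k,n}^2\le\sum_{j\ge n}\eta_j\lambda_kr_{k,j}^2\le C\,r_{k,n}^2.\tag{9}
$$
The second pair of bounds follows by telescoping $r_{k,j}^2-r_{k,j+1}^2$. Since $\operatorname{tr}\Lambda\le C$, we also have $s_n\le C\eta_n^2$ and $\tau_n\le C\eta t_n$.

Let $Z^{\rm gf}(t)$ be the gradient flow. By (2), its blocks are uniformly bounded and its $k$th residual is at most $\theta_ke^{-S\lambda_kt}$. The speed of block $k$ is at most $C\lambda_k$ times that residual. Hence
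$$
\|Z^{\rm gf}(t)-Z^{\rm gf}(\infty)\|_+\le C\sup_{k\ge1}\theta_ke^{-S\lambda_kt}.\tag{10}
$$
Because $\theta_k\to0$, this tends to zero as $t\to\infty$, uniformly in $D$.

## B Analytical solution of the slow dynamics

Define an aligned curve $\bar Z(\tau)$ by $\bar Z(0)=Z^{\rm gf}(\infty)$ and
$$
\mathsf w_k'=-\frac{\lambda_k}2\mathsf w_k+\frac{\lambda_k\theta_k}{2(A_k+B_k)}\mathsf v_k,\qquad\mathsf v_k'=\frac{\lambda_k\theta_k}{2(A_k+B_k)}\mathsf w_k,
$$
where $A_k=|\mathsf w_k|^2$ and $B_k=|\mathsf v_k|^2$. Since $(\mathsf w_k\cdot\mathsf v_k)'=\frac{\lambda_k}2(\theta_k-\mathsf w_k\cdot\mathsf v_k)$, we have $R(\bar Z(\tau))=0$, and (3) follows.

From (3), $(A_kB_k-\theta_k^2)'=-\lambda_k(A_kB_k-\theta_k^2)$. The initial value is $\sigma_w^2\sigma_a^2$, which proves (6). In particular $A_kB_k>\theta_k^2$, so $A_k$ strictly decreases, and
$$
e^{-\lambda_k\tau}\le\frac{A_k(\tau)}{A_k(0)}\le1,\qquad\sigma_a^2\le B_k(\tau)\le B_k(0)+\frac{\lambda_k\theta_k^2\tau}{\sigma_a^2}.\tag{11}
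$$
Thus the curve exists for all $\tau$. On $[0,T]$, the norms $\|\bar Z\|_+$, $\|\bar Z'\|_F$ and $\|\bar Z''\|_F$ are at most $C$.

By (3) and (6), $e^{\lambda_k\tau}$ satisfies a linear differential equation as a function of $B_k$. Writing $B=B_k(\tau)$ and $B_0=B_k(0)$, its solution is
$$
e^{\lambda_k\tau}=\frac B{B_0}e^{(B^2-B_0^2)/(2\theta_k^2)}\left[1+\frac{\sigma_w^2\sigma_a^2B_0}{\theta_k^2}\int_{B_0}^Be^{-(u^2-B_0^2)/(2\theta_k^2)}\frac{du}{u^2}\right].
$$

We also need a geometric form of the curve. At $\bar Z=\bar Z(\tau)$, put $\kappa_{ip}=A_i+B_p\in[\sigma_a^2,C]$. Then $dR(\bar Z)[X(\mu)\bar Z]$ has entries $-\kappa_{ip}\mu_{ip}$. For each $h$ there is therefore a unique $\mu$ such that
$$
\mathcal Ph:=h+X(\mu)\bar Z\quad\text{satisfies}\quad dR(\bar Z)[\mathcal Ph]=0.
$$
The linear map $\mathcal P$ is bounded in Frobenius norm and acts blockwise on aligned matrices. Direct substitution gives
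$$
\bar Z'=-\tfrac12\mathcal P\bigl(\operatorname{diag}(\Lambda,0)\bar Z\bigr).\tag{12}
$$

## C Stability of full-batch training without a spectral gap

Start full-batch training at step $n$ from $Z^{(n)}=Z$, and let $Z^{(j)}$, $j\ge n$, be its iterates. We allow complex $Z$, with transposes left unconjugated. Define the endpoint and the residual path
$$
\Phi_n(Z)=\lim_{j\to\infty}Z^{(j)},\qquad\Psi_n(Z)=\bigl(\sqrt{\eta_j}\,\Lambda^{1/2}R(Z^{(j)})\bigr)_{j\ge n}.
$$
We pad $\Psi_n$ with zeros for $j<n$ and regard it as an element of the Hilbert space with norm $\|U\|^2=\sum_j\|U_j\|_F^2$. For values of $\Phi_n$, the symbol $\|\cdot\|$ denotes the Frobenius norm.

Let $[U]$ be the matrix with entries $(\sum_j|(U_j)_{ip}|^2)^{1/2}$, so that $\|[U]\|_+\le\|U\|$. For an integer $m\ge1$, let $\Pi$ project onto the rows with index greater than $m$.

The two lemmas below hold uniformly in $n$, $m$, $D$, the schedule and $\tau\in[0,T]$. A shifted schedule is again a schedule, so we take $n=0$ and omit it.

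### C.1 Uniform bounds

**Lemma 1.** *There is a constant $\delta\in(0,1)$ such that $\Phi$ and $\Psi$ are holomorphic on the ball $\|Z-\bar Z(\tau)\|_+<\delta$, and the following hold there.*

*(a) $R(\Phi(Z))=0$ and $\|\Phi(Z)-Z\|_+\le C\|R(Z)\|_+$.*

*(b) On the concentric ball of radius $\delta/2$, for $F\in\{\Phi,\Psi\}$ and $q=1,2,3$,*
$$
\|d^qF(Z)[h_1,\dots,h_q]\|\le C\|h_1\|_F\prod_{i\ge2}\|h_i\|_+.
$$

*(c) $\|R(Z)\|_+\le2\|(I-\Pi)R(Z)\|_F+C\|[\Pi\Psi(Z)]\|_+$.*

*Proof.* Let $W_j,V_j$ be the blocks of $Z^{(j)}$, and put $g_j=\eta_j\Lambda R(Z^{(j)})$. One step adds exactly $W_jW_j^\top g_j+g_jV_jV_{j+1}^\top$ to $WV^\top$. Hence each entry $u_j=R(Z^{(j)})_{ip}$ satisfies
$$
u_{j+1}=(1-c_j)u_j-(f_j)_{ip},\qquad c_j=\eta_j\lambda_i\kappa_{ip}\in(0,1),\tag{13}
$$
where
$$
f_j=(W_jW_j^\top-\bar W\bar W^\top)g_j+g_j(V_jV_{j+1}^\top-\bar V\bar V^\top).
$$
Summing $|u_{j+1}|\le(1-c_j)|u_j|+|(f_j)_{ip}|$ bounds the first two quantities below, and their product bounds the square of the third:
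$$
\max_{j\le J}|u_j|,\quad\sum_{j\le J}c_j|u_j|,\quad\Bigl(\sum_{j\le J}c_j|u_j|^2\Bigr)^{1/2}\quad\le\quad|u_0|+\sum_{j<J}|(f_j)_{ip}|.\tag{14}
$$
No lower bound on $\lambda_i$ enters (14).

*Existence and (a).* Put $\epsilon_0=\|R(Z)\|_+\le C\delta$ and $\Gamma_J=\sum_{j<J}|g_j|$. We prove $\|\Gamma_J\|_+\le2\epsilon_0/\sigma_a^2$ by induction on $J$.

For small $\delta$, the hypothesis gives $\|\Gamma_J\|_+\le1/2$. The matrix $H_J=\max_{j\le J}|Z^{(j)}|$ satisfies $H_J\le|Z|+X(\Gamma_J)H_J$, so $\|H_J\|_+\le C$. Moreover, $\max_{j\le J}|Z^{(j)}-Z|\le X(\Gamma_J)H_J$. Therefore
$$
\Bigl\|\max_{j\le J}|Z^{(j)}-Z|\Bigr\|_+\le C\epsilon_0,\qquad\Bigl\|\sum_{j<J}|f_j|\Bigr\|_+\le C\delta\epsilon_0.\tag{15}
$$
By (14), $\sigma_a^2\Gamma_{J+1}\le|R(Z)|+\sum_{j<J}|f_j|$. This closes the induction for small $\delta$.

The iterates thus converge. The limit has zero residual because $\sum_j|g_j|<\infty$ and $\sum_j\eta_j=\infty$. Together with (15), this proves (a).

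The iterates are uniformly bounded polynomials in $Z$. By Montel's theorem, $\Phi$ is holomorphic and the convergence is locally uniform. By (14), $\Psi$ is bounded. Its coordinates are polynomials, so it is holomorphic as well.

*(b).* Take a second initial point $\tilde Z$ in the ball. Put $\Delta=\sup_j|Z^{(j)}-\tilde Z^{(j)}|$ and $\Gamma'=\sum_j|g_j-\tilde g_j|$, both of which are finite. Subtracting the updates gives
$$
\Delta\le|Z-\tilde Z|+X(\Gamma_\infty)\Delta+X(\Gamma')\tilde H_\infty,
$$
so $\|\Delta\|_F\le2\|Z-\tilde Z\|_F+C\|\Gamma'\|_F$. Subtracting the expressions for $f_j$ gives
$$
\Bigl\|\sum_j|f_j-\tilde f_j|\Bigr\|_F\le C\delta\bigl(\|\Gamma'\|_F+\|\Delta\|_F\bigr).
$$
Applying (14) to the difference of the residuals gives
$$
\|\Gamma'\|_F+\|\Psi(Z)-\Psi(\tilde Z)\|\le C\|Z-\tilde Z\|_F+C\Bigl\|\sum_j|f_j-\tilde f_j|\Bigr\|_F.
$$
For small $\delta$, these three bounds show that $\Phi$ and $\Psi$ are $C$-Lipschitz with respect to $\|\cdot\|_F$. Thus $\|dF(Z)[h_1]\|\le C\|h_1\|_F$ on the complex ball. Cauchy's estimate in the directions $h_i$, $i\ge2$, on discs of radius $\delta/(4\|h_i\|_+)$, proves (b).

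*(c).* Put $q_j=\prod_{l<j}(1-c_l)$, which tends to zero. Telescoping gives
$$
\sum_jc_jq_j=1,\qquad\sum_j(2-c_j)c_jq_j^2=1.\tag{16}
$$
The sequence $u_j-q_ju_0$ solves (13) with zero initial value. By (14), (16) and the triangle inequality in the $c_j$-weighted $\ell^2$ norm,
$$
|u_0|/\sqrt2\le\sqrt{\kappa_{ip}}\,[\Psi(Z)]_{ip}+\sum_j|(f_j)_{ip}|.
$$
Use this on the rows $i>m$ and take norms. By (15), the last term contributes at most $\frac12\|R(Z)\|_+$ for small $\delta$. Moving it to the left proves (c). ∎

### C.2 Response to one perturbation

For $F\in\{\Phi,\Psi\}$, define
$$
L_F(g)=dF(\bar Z)[X(g)\bar Z],\qquad Q_F(g,g')=\tfrac12d^2F(\bar Z)[X(g)\bar Z,X(g')\bar Z].
$$
Let $E_{ip}$ denote the matrix units.

**Lemma 2.** *We have $L_\Phi=0$ and $\|\Pi L_\Psi(g)\|\le C\|\Pi g\|_F$. For all $i,p$,*
$$
Q_\Phi(E_{ip},E_{ip})=\bigl(-\tfrac12+O(\eta)\bigr)\mathcal P\bigl(\operatorname{diag}(E_{ii},E_{pp})\bar Z\bigr),\qquad\|\Pi Q_\Psi(E_{ip},E_{ip})\|\le C\theta_m.
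$$

*Proof.* Write $E=E_{ip}$ and $X=X(E)$, so that $X^2=\operatorname{diag}(E_{ii},E_{pp})$. Start from $(I+zX)\bar Z$ and expand in $z$. The initial residual is $-z\kappa_{ip}E-z^2E\Theta E$, and $f_j=O(z^2)$. By (13), with $c_j$ and $q_j$ those of the entry $(i,p)$,
$$
R(Z^{(j)})=-z\kappa_{ip}q_jE+O(z^2),\qquad g_j=-zc_jq_jE+z^2\mu_j+O(z^3)
$$
for some matrices $\mu_j$. Multiplying the updates gives
$$
Z^{(j)}=\Bigl[I+zq_jX+z^2\Bigl(-\sum_{l<j}c_lq_l^2X^2+X\Bigl(\sum_{l<j}\mu_l\Bigr)\Bigr)\Bigr]\bar Z+O(z^3).\tag{17}
$$
Since $q_j\to0$, we get $L_\Phi(E)=0$. The path $L_\Psi(E)$ is supported on the entry $(i,p)$ and has bounded norm by (16). Linearity gives both first-order claims.

By (17), the coefficient of $z^2$ in $f_j$ is
$$
-c_jq_j\bigl[q_j(\theta_iE_{ii}+\theta_pE_{pp})+(q_j+q_{j+1})E\Theta E\bigr],\qquad E\Theta E=\mathbf 1_{i=p}\,\theta_iE_{ii}.
$$
Apply (14) and (16) to the coefficients of $z^2$ in (13). The second-order residual path is supported on the entries $(i,i)$ and $(p,p)$, where its norms are at most $C\theta_i$ and $C\theta_p$. This proves the bound on $\Pi Q_\Psi$ and shows that $\sum_j\mu_j$ converges.

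Finally, let $j\to\infty$ in (17). By (16), $\sum_lc_lq_l^2=\frac12+O(\eta)$. Since $R\circ\Phi=0$ and the first-order term vanishes, the second-order term lies in the kernel of $dR(\bar Z)$. The definition of $\mathcal P$ now gives the formula for $Q_\Phi$. ∎

## D Proof that SGD follows the limiting spectrum

We use a row cutoff $m$ and an initial time $t_{\rm in}$. In this appendix, $o(1)$ denotes a deterministic bound, uniform in $D$ and the schedule, that vanishes when we let first $\eta\to0$, then $t_{\rm in}\to\infty$, and then $m\to\infty$. The constants $C$ do not depend on $m$ or $t_{\rm in}$.

Split each update as $Z_{n+1}=Y_n+h_n$, where
$$
Y_n=(I+X(\eta_n\Lambda R_n))Z_n,\qquad h_n=X(\zeta_n)Z_n,\qquad\zeta_n=\eta_n(\hat\Lambda_n-\Lambda)R_n.
$$
Let $\mathbb E_n$ be the expectation given the batches before step $n$. For a fixed real matrix $H$ and $2\le q\le8$,
$$
\begin{aligned}
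\mathbb E\|(\hat\Lambda_n-\Lambda)H\|_F^q&\le Cb_n^{-q/2}\|\Lambda^{1/2}H\|_F^q,\\
\mathbb E\|\Pi(\hat\Lambda_n-\Lambda)H\|_F^2&\le Cb_n^{-1}\operatorname{tr}(\Pi\Lambda)\|\Lambda^{1/2}H\|_F^2.
\end{aligned}\tag{18}
$$
For one sample, these follow from $\|xx^\top H\|_F=|x|\,|H^\top x|$, Cauchy–Schwarz and Gaussian moment bounds. The Marcinkiewicz–Zygmund inequality in Hilbert space extends them to batches. Since $\alpha>1$, we have $\operatorname{tr}(\Pi\Lambda)=o(1)$.

### D.1 The initial phase

Let $n_0$ be the first $n$ with $t_n\ge t_{\rm in}$. On operator-norm balls, the vector field $X(\Lambda R(Z))Z$ is bounded and Lipschitz in Frobenius norm, uniformly in $D$.

Stop the process when $\|Z_n-Z^{\rm gf}(t_n)\|_F$ exceeds one. Up to step $n_0$, the accumulated Euler error and the second moment of the martingale $\sum h_n$ are both at most $C\eta(t_{\rm in}+1)$. Doob's and Gronwall's inequalities give, with probability $1-o(1)$,
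$$
\|Z_n-Z^{\rm gf}(t_n)\|_F+\|Z_n^\circ-Z^{\rm gf}(t_n)\|_F\le\eta^{1/4}\qquad(n\le n_0).\tag{19}
$$
Also $\tau_{n_0}=o(1)$. From now on we condition on any history up to $n_0$ that satisfies (19).

Put $\bar Z_n=\bar Z(\tau_n)$ and $d_n=\|Z_n-\bar Z_n\|_+$. By (10), $d_{n_0}=o(1)$. Our aim is to show that $d_n$ stays small.

### D.2 Stopping and expansion

Define
$$
\tilde s_n=\eta_n^2b_n^{-1}\|\Lambda^{1/2}(R_n-R_n^\circ)\|_F^2,\qquad\omega_n=s_n+\tilde s_n,\qquad n_1=\sup\{n:\tau_n\le T\}\le\infty.
$$
Let $\nu$ be the minimum of $n_1$ and the first $n\ge n_0$ at which
$$
d_n>\delta/8\qquad\text{or}\qquad\sum_{j=n_0}^n\tilde s_j>\sqrt\eta.\tag{20}
$$
One-step estimates below are for $n_0\le n<\nu$, and unmarked sums run over this range. By (18),
$$
\omega_n\le C\eta_n^2,\qquad\sum\omega_n\le T+1,\qquad\mathbb E_n\|\zeta_n\|_F^q\le C\omega_n^{q/2}.
$$
Hence the event $\mathcal E=\{\sum\|h_n\|_F^3\le\sqrt\eta\}$ has probability at least $1-C\sqrt\eta$.

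Since $\|R_n\|_+\le Cd_n$, we have $\|Y_n-\bar Z_n\|_+\le2d_n$. On $\mathcal E$, the segment from $Y_n$ to $Z_{n+1}$ therefore lies in the ball of radius $\delta/2$ around $\bar Z_n$. For $F\in\{\Phi_{n+1},\Psi_{n+1},\Pi\Psi_{n+1}\}$, Lemma 1(b) gives on $\mathcal E$
$$
F(Z_{n+1})-F(Y_n)=\mathsf m_n^F+\mathsf a_n^F+O(\|h_n\|_F^3),\tag{21}
$$
where
$$
\mathsf a_n^F=\tfrac12\mathbb E_nd^2F(Y_n)[h_n,h_n],\qquad\mathsf m_n^F=dF(Y_n)[h_n]+\tfrac12d^2F(Y_n)[h_n,h_n]-\mathsf a_n^F.
$$
The $\mathsf m_n^F$ are martingale differences, defined whether or not $\mathcal E$ occurs. Both $\|\mathsf a_n^F\|$ and $\mathbb E_n\|\mathsf m_n^F\|^2$ are at most $C\omega_n$.

### D.3 The residual stays close to the full-batch residual

Let $U_n$ be the path that records the SGD residuals so far and continues with full-batch training. Its coordinates are $\sqrt{\eta_j}\Lambda^{1/2}R_j$ for $n_0\le j<n$, and those of $\Psi_n(Z_n)$ for $j\ge n$. Put $U^\circ=\Psi_{n_0}(Z_{n_0}^\circ)$. Then
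$$
U_{n+1}-U_n=\Psi_{n+1}(Z_{n+1})-\Psi_{n+1}(Y_n),\qquad\|U_{n_0}-U^\circ\|\le C\eta^{1/4}.
$$
By (21) and Doob's inequality,
$$
\mathbb E\Bigl[\mathbf 1_{\mathcal E}\sup_{n_0\le n\le\nu}\|U_n-U^\circ\|^2\Bigr]\le C.\tag{22}
$$
Moreover,
$$
\frac1\eta\sum_{j=n_0}^n\tilde s_j\le\sum_{j=n_0}^n\eta_j\|\Lambda^{1/2}(R_j-R_j^\circ)\|_F^2\le\|U_n-U^\circ\|^2.\tag{23}
$$
Thus the second condition in (20) causes stopping with probability $o(1)$.

### D.4 The leading rows remain fitted

Write $\ell_n=\ell(Z_n)$, $\chi_n=\|\Lambda R_n\|_F^2\le C$ and $g=\eta_n\hat\Lambda_nR_n$. The exact increments are
$$
\Delta R=-W_nW_n^\top g-gV_nV_n^\top-gV_nW_n^\top g,\qquad\Delta\ell=2\langle\Lambda R_n,\Delta R\rangle+\|\Lambda^{1/2}\Delta R\|_F^2.
$$
We may take $\delta$ small enough that $V_nV_n^\top\succeq\frac12\sigma_a^2I$. Since $\mathbb E_n\|g\|_F^q\le C(\eta_n^2\chi_n+\omega_n)^{q/2}$, we obtain
$$
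\mathbb E_n\Delta\ell\le-c\eta_n\chi_n+C\omega_n,\qquad\mathbb E_n(\Delta\ell)^2\le C\eta(\eta_n\chi_n+\omega_n).
$$
Summing the first inequality gives $\mathbb E\sum\eta_n\chi_n\le C$. The second then gives $\mathbb E\sum(\Delta\ell)^2\le C\eta$.

For every integer $J$, we have $\ell_n\le\chi_n/\lambda_J+C\sum_{i>J}\lambda_i$. Hence $\ell_n\ge\lambda_m^2$ forces $\chi_n$ to exceed a positive constant depending on $m$. For small $\eta$, it therefore forces $\mathbb E_n\Delta\ell\le0$.

Let $\psi(u)=\max(u-\lambda_m^2,0)^2$. Since $\psi(u+v)\le\psi(u)+\psi'(u)v+v^2$, we get
$$
\mathbb E_n\psi(\ell_{n+1})\le\psi(\ell_n)+\mathbb E_n(\Delta\ell)^2.
$$
For large $t_{\rm in}$ and small $\eta$, $\psi(\ell_{n_0})=0$. By optional stopping, $\ell_n$ exceeds $2\lambda_m^2$ for some $n_0\le n\le\nu$ with probability at most $C\eta/\lambda_m^4$. Thus, with probability $1-o(1)$,
$$
\|(I-\Pi)R_n\|_F^2\le\ell_n/\lambda_m\le2\lambda_m=o(1)\qquad(n_0\le n\le\nu).\tag{24}
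$$

### D.5 Identification of the drift

Let $F$ be $\Phi_{n+1}$ or $\Pi\Psi_{n+1}$, and evaluate $L_F$, $Q_F$ and $\mathcal P$ at $\bar Z_n$. By Lemma 1(b),
$$
dF(Y_n)[h_n]=L_F(\zeta_n)+O(d_n\|\zeta_n\|_F),\qquad\tfrac12d^2F(Y_n)[h_n,h_n]=Q_F(\zeta_n,\zeta_n)+O(d_n\|\zeta_n\|_F^2).
$$
Lemma 2 and (18) therefore give
$$
\mathbb E_n\|\mathsf m_n^F\|^2\le C\bigl(d_n^2+o(1)\bigr)\omega_n.\tag{25}
$$

In the drift, replace $\zeta_n$ by $\zeta_n^\circ=\eta_n(\hat\Lambda_n-\Lambda)R_n^\circ$. The error is at most $C(\tilde s_n+\sqrt{s_n\tilde s_n})$, which sums to $O(\eta^{1/4})$. Writing $r_p=r_{p,n}$, the Gaussian fourth-moment formula gives
$$
\mathbb E_nQ_F(\zeta_n^\circ,\zeta_n^\circ)=\frac{\eta_n^2}{b_n}\sum_{i,p}\lambda_i\lambda_p\bigl[r_p^2Q_F(E_{ip},E_{ip})+r_ir_pQ_F(E_{ip},E_{pi})\bigr].\tag{26}
$$
The terms containing $r_ir_p$ have total norm at most
$$
C\frac{\eta_n^2}{b_n}\Bigl(\sum_i\lambda_ir_i\Bigr)^2\le C\eta_n^2\sum_{i\le m}\lambda_ir_i^2+C\operatorname{tr}(\Pi\Lambda)s_n.
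$$
By (9), these bounds sum over $n$ to at most $Cm\eta+C\operatorname{tr}(\Pi\Lambda)=o(1)$.

Lemma 2 handles the terms containing $r_p^2$. For $F=\Pi\Psi_{n+1}$, their total is $O(\theta_ms_n)$, which sums to $o(1)$. For $F=\Phi_{n+1}$, their total is
$$
-\frac{s_n}2\mathcal P\bigl(\operatorname{diag}(\Lambda,0)\bar Z_n\bigr)-\frac{\eta_n^2\operatorname{tr}\Lambda}{2b_n}\mathcal P\bigl(\operatorname{diag}(0,\Lambda(R_n^\circ)^2)\bar Z_n\bigr)+O(\eta s_n).
$$
By (12), the first term equals $\bar Z_{n+1}-\bar Z_n+O(s_n^2)$. The second term is aligned, and its $p$th block has norm at most $C\eta_n^2\lambda_pr_{p,n}^2$. By (9), all its partial sums over $n$ are $O(\eta)$ in the norm $\|\cdot\|_+$.

### D.6 Closing the estimate

Work on the intersection of $\mathcal E$ and (24). Let $\mathsf M_n$ be the martingale, started at $n_0$, whose increments are the pairs $(\mathsf m_j^\Phi,\mathsf m_j^{\Pi\Psi})$. Since $\Phi_j(Z_j)=\Phi_{j+1}(Y_j)$, the expansions (21) telescope. Using Section D.5, Lemma 1(a) at $n_0$, and $\sum\tilde s_j\le\sqrt\eta$, we obtain for $n_0\le n\le\nu$
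$$
\|\Phi_n(Z_n)-\bar Z_n\|_++\|\Pi(U_n-U^\circ)\|\le o(1)+C\|\mathsf M_n\|+C\sum_{j=n_0}^{n-1}d_js_j.
$$

Entrywise, $[\Pi\Psi_n(Z_n)]\le[\Pi(U_n-U^\circ)]+[\Psi_n(Z_n^\circ)]$. By (9), the last matrix is diagonal with entries at most $Cr_{k,n}=o(1)$. Lemma 1(a), Lemma 1(c) and (24) now give
$$
\|Z_n-\Phi_n(Z_n)\|_+\le o(1)+C\|\Pi(U_n-U^\circ)\|.
$$
At $n=\nu$, the lemma is applied in the ball around $\bar Z_{n-1}$. Combining the two estimates yields
$$
d_n\le o(1)+C\|\mathsf M_n\|+C\sum_{j=n_0}^{n-1}d_js_j.
$$

Put $y_n=\mathbb E\max_{n_0\le j\le\min(n,\nu)}\min(1,d_j^2)$. The excluded events contribute $o(1)$ to $y_n$. Doob's inequality, (25) and Cauchy–Schwarz give
$$
y_n\le o(1)+C\sum_{j=n_0}^{n-1}s_jy_j\qquad(n\le n_1).
$$
By Gronwall's inequality, $y_n\le o(1)e^{CT}$ for all such $n$. Monotone convergence covers the case $n_1=\infty$. Hence, with probability $1-o(1)$, neither condition in (20) occurs and $\sup_{n_0\le n\le n_1}d_n=o(1)$.

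It follows that
$$
\Bigl\|W_nW_n^\top-\operatorname{diag}\Bigl(\frac{\rho_k^{\rm gf}(t_n)}{\lambda_k}\frac{A_k(\tau_n)}{A_k(0)}\Bigr)\Bigr\|_{\rm op}=o(1)\qquad(n\le n_1).
$$
For $n\ge n_0$ this uses (10), and for $n\le n_0$ it uses (19) and (11). The diagonal entries are at least $\sigma_w^2e^{-T}$, so conjugation by $\Lambda^{1/2}$ gives (4).

Finally, (5) follows from (19), (22), (23) and Markov's inequality. Choosing $m$, then $t_{\rm in}$, and then $\eta_*$ proves Result 1. ∎

## E Derivation of the power-law exponents

Put $x_k=\lambda_k\tau$ and $z_k=\lambda_k\theta_k^2\tau$. By (6),
$$
\tau\lambda_kA_k=\frac{z_k+\sigma_w^2\sigma_a^2x_ke^{-x_k}}{B_k}.\tag{27}
$$
We will use the bound $\bar\rho_j\le\max_{k\ge j}\lambda_kA_k$, and write $k_*=\tau^{1/\alpha}$.

**Region I.** Since $0<A_k\le A_k(0)$, equation (3) gives
$$
(B_k^2)'\le2\lambda_k\theta_k^2\le\bigl((B_k+A_k(0))^2\bigr)'.
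$$
Thus $|B_k-\sqrt{2z_k}|\le C$, uniformly in $k$ and $\tau$. With $B_k\ge\sigma_a^2$, equation (27) gives $|\tau\lambda_kA_k-\sqrt{z_k/2}|\le C$.

Sorting does not increase the uniform distance between two sequences, and $z_k$ is already decreasing. Hence $|\tau\bar\rho_j-\sqrt{z_j/2}|\le C$. In Region I we have $z_j\to\infty$, which proves the first line of (7).

**Region II.** Here $z_j\to0$, and (27) gives $\tau\bar\rho_j\le z_j/\sigma_a^2+\sigma_w^2/e$.

For the lower bound, consider the $j$ integers in $(k_*-j,k_*]$. Uniformly over them, $x_k\to1$, $\theta_k\to0$ and $z_k\to0$. By (11), $B_k\to\sigma_a^2$. All $j$ values in (27) therefore tend to $\sigma_w^2/e$.

**Region III.** The upper bound is $\bar\rho_j\le\lambda_jA_j(0)\sim\sigma_w^2\lambda_j$.

By (11), $\lambda_kA_k\ge\sigma_w^2\lambda_ke^{-\lambda_k\tau}$, and the right side decreases for $k\ge k_*$. Applying this to the $j$ integers in $(k_*,k_*+j]$ gives the matching lower bound.

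**Attainment by SGD.** For a constant schedule, (9) gives
$$
\tau_\infty\asymp\frac\eta b\sum_{k\le D}\theta_k^2.\tag{28}
$$
For $\beta\le1$ this diverges with $D$. For large $D$, there is thus a first $n$ with $\tau_n\ge\tau$. It satisfies $\tau_n\le\tau+C\eta^2$ and $t_n\ge c/\eta$. Result 1 with $T=\tau+1$, together with (10) and $|A_k'|\le A_k$, completes the proof of Result 2. ∎

## F Proof of the threshold and the sample lower bound

**Part 1.** If $\tau_{n_*}\to0$, then (11) shows that all the factors $A_k(\tau_n)/A_k(0)$ tend uniformly to one. Result 1 gives faithfulness.

Otherwise, pass to a subsequence on which $\tau_{n_*}\ge2\bar\tau$ for some fixed $\bar\tau>0$, and let $n$ be the first step with $\tau_n\ge\bar\tau$. Then $\tau_n\to\bar\tau$ and $t_n\to\infty$, so $\rho_1^{\rm gf}(t_n)\to A_1(0)$. Since $A_k(0)$ decreases in $k$, Result 1 gives, with probability tending to one,
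$$
\rho_1(n)\le(1+o(1))\max\{A_1(\bar\tau),\,2^{-\alpha}A_1(0)\}.
$$
The maximum is strictly smaller than $A_1(0)$.

**Part 2.** For any schedule, (9) gives $\tau_\infty\le C\eta\sum_k\theta_k^2$, which tends to zero if $\beta>1$. The statement for constant schedules follows from (28).

**Part 3.** For $j<n_*$ and $K/2\le k\le K$, we have $\lambda_kt_j\le2^\alpha$. By (9), $r_{k,j}\ge c\theta_k$ for these modes, so $\ell(Z_j^\circ)\ge cK^{1-\alpha-\beta}$. Cauchy–Schwarz now gives, for every schedule,
$$
\mathcal N\,\tau_{n_*}\ge cK^{1-\alpha-\beta}\Bigl(\sum_{j<n_*}b_j\Bigr)\Bigl(\sum_{j<n_*}\frac{\eta_j^2}{b_j}\Bigr)\ge cK^{1-\alpha-\beta}\,t_{n_*}^2\ge cK^{\alpha+1-\beta}.
$$
By Part 1, faithfulness forces (8).

Conversely, take $b_j=1$ and $\eta_j=K^\alpha/\mathcal N$. By (9),
$$
\tau_{n_*}\le C\eta\sum_k\theta_k^2\min(1,\lambda_kK^\alpha)\le C\eta K^{1-\beta}=CK^{\alpha+1-\beta}/\mathcal N.
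$$
Under (8), both $\eta$ and $\tau_{n_*}$ tend to zero. This proves Result 3. ∎

## G Reduction of the nonlinear network

Each listed activation satisfies $\phi(z)-\phi(-z)=z$ and $\phi'(z)+\phi'(-z)=1$. Suppose that, given the previous batches, the law of a neuron $(w,a)$ is a centered Gaussian, as it is at initialization. By symmetry under $(w,a)\mapsto(-w,-a)$,
$$
f(x)=\frac1{2\gamma_0}\mathbb E\bigl[a\bigl(\phi(w^\top x)-\phi(-w^\top x)\bigr)\bigr]=\frac1{2\gamma_0}\mathbb E[aw^\top]x.
$$
The error $r(x)=y(x)-f(x)$ is therefore odd.

Average the negative gradients over $x$ and $-x$, and multiply by $N$. The results for $a$ and $w$ are
$$
\frac1{2\gamma_0}r(x)\,w^\top x\qquad\text{and}\qquad\frac1{2\gamma_0}x\,r(x)^\top a.
$$
These are the updates of the linear network with parameter $2\gamma_0$. They are linear in $(w,a)$, so the law remains a centered Gaussian. Induction proves Result 4. ∎
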